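# Keeping a Sovereign Benchmark: Long-Run Selection When Adoption Costs Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In the benchmark-adoption model of Dong and Wu (2026), costs are fixed forever, and logit revision selects high adoption above a quality threshold that is less than twice the existence threshold. We let each institution's cost follow an independent, stationary, mixing process with the same cross-sectional distribution. As the population grows and noise and drift vanish, within stated limits on their rates, the waiting times for launch and collapse are governed by two explicit relative entropies. They yield a new selection threshold that depends on the cost distribution but not on the cost process. Its ratio to the existence threshold can be arbitrarily close to any number above one. It is infinite exactly when the log density is not integrable at zero. Potential selection returns when costs persist for a sufficiently large exponential in population size divided by noise. Under drift, no continuous transfer schedule implements efficient adoption for all cost distributions.

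## 1 Introduction

An institution that uses a government bond as its reference pays a recurring cost for valuation, settlement and collateral systems. That cost does not stay fixed. Systems are replaced, service contracts are renegotiated, and lines of business change. The distribution of costs in a market may be stable while each institution moves slowly within it.

Dong and Wu (2026) study when such institutions coordinate on a benchmark. A network can exist once quality reaches a threshold $b_f$. With fixed costs and logit revision, it is selected in the long run above a second threshold $b_p$, where $b_f<b_p<2b_f$. That long run is exponentially long in the ratio of the population size $n$ to the noise level $\eta$. We ask what is selected if individual costs change at all over such a horizon.

Drift leaves the equilibria and the potential as they were, but it opens a second route between equilibria. Occasionally many institutions have low costs together, and a network starts with almost no mistakes. Occasionally many have high costs, and an established network unravels. Such coincidences are exponentially rare in $n$. Coordinated mistakes are exponentially rare in $n/\eta$, so even very slow drift acts first.

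Our first result gives the exact exponential waiting times for launch and collapse. We assume that costs are independent across institutions, stationary and mixing, and that low costs are not fleeting. Drift is slow, but its time scale is subexponential in $n/\eta$, and noise vanishes more slowly than $n^{-2}$. The two exponents can be read from three tangents to the graph of the cost distribution. They are the same for jump and diffusion processes, and faster drift cannot lower them.

Comparing the exponents gives a unique selection threshold $b_d$, characterized by an equal-area rule for the log density. It can lie on either side of $b_p$, and the factor-of-two bound fails. For increasingly concentrated log-logistic costs, $b_p/b_f$ tends to $2$ while $b_d/b_f$ tends to $e$. For inverse-gamma costs, nonadoption is selected at every quality.

Finally, we reconsider policy. With fixed costs, a Pigouvian transfer implements efficient adoption without knowledge of the cost distribution. With drift, no continuous schedule of payments based on the adoption share has this property.

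**Related literature.** Potential selection under logit choice goes back to Blume (1993). With fixed heterogeneous costs the model is a random-field Curie–Weiss model, whose transition times are analyzed by Bianchi, Bovier and Ioffe (2009). At the opposite extreme, Myatt and Wallace (2004) attach a fresh payoff draw to each decision. That paper and Blume (2003) show that the shape of transitory noise can affect selection, and Sandholm and Staudigl (2018) develop large deviations for such dynamics. Here an institution revises many times at nearly the same cost, so aggregate adoption is not Markov. Ely and Sandholm (2005) show that persistent and transitory heterogeneity generate the same aggregate best-response dynamic. Zusai (2018) separates them through payoff-dependent switching rates, whereas we study rare transitions.

The closest calculation is Fontanari (2026), who obtains large-deviation rates and optimal threshold profiles for a single cascade in the model of Granovetter (1978). Our launch exponent is a static rate of that kind, and we claim no novelty for the static problem. With moving costs, a barrier can also be crossed in stages, by different institutions at different dates. We prove that this gains nothing on the exponential scale, treat collapse as well as launch, and derive the resulting selection rule. The proof uses a special case of the rearrangement inequality of Lorentz (1953) and Tchen (1980), the change of measure behind Sanov's theorem, and a comparison of waiting times in the spirit of Ellison (2000). The policy result marks a limit to the implementation approach of Sandholm (2007), in which types are fixed.

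Section 2 describes the environment. Section 3 characterizes waiting times and selection, and Section 4 turns to debt and transfers. Proofs are in the Appendix.

## 2 Environment

**The adoption game.** An institution with cost $c$ gains $bA-c$ from adopting, where $b>0$ is benchmark quality and $A$ is the adoption share. We keep the cost assumption of Dong and Wu.

**Assumption 1 (Single-peaked costs).** The distribution $F$ on $[0,\infty)$ has a continuous density $f$ with $f(0)=0$. On $(0,\infty)$, $f$ is positive and continuously differentiable, with $f'>0$ below a mode $c_m>0$ and $f'<0$ above it.

We use the following facts from their Lemma 1 and Theorems 1 and 3, including the accompanying proofs.

- The function $c/F(c)$ has a unique minimizer $c_f>c_m$, with minimum $b_f=1/f(c_f)$. Write $A_f=F(c_f)$.
- For $b>b_f$, the equation $A=F(bA)$ has two positive solutions $A_-<A_+$, continuous in $b$, with $bA_-<c_f<bA_+$. We have $F(bA)>A$ exactly on $(A_-,A_+)$. Both solutions tend to $A_f$ as $b\downarrow b_f$.
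- Let $\mathcal C(A)=\int_0^AF^{-1}$. The potential $\mathcal P(A;b)=bA^2/2-\mathcal C(A)$ is uniquely maximized at $0$ for $b<b_p$ and at $A_+(b)$ for $b>b_p$. Here $b_f<b_p<2b_f$ and $b_p=2\mathcal C(A_p)/A_p^2$, where $A_p=A_+(b_p)>A_f$.

**Drifting costs.** There are $n$ institutions. Institution $i$ has cost $c_i(t)=\xi_i(\rho t)$, where $\rho>0$ is the speed of drift and the $\xi_i$ are independent copies of a process $\xi$.

**Assumption 2 (Cost process).** The process $(\xi(s))_{s\in\mathbb R}$ is nonnegative, stationary and right-continuous with left limits, and $\xi(0)\sim F$. In addition:

1. For some $C$ and all $s>0$, the joint law of $(\xi(v))_{v\le0}$ and $(\xi(v))_{v\ge s}$ is within $Ce^{-s/C}$ in total variation of the product of its marginals.
2. Let $\Psi(y)=\Pr(\sup_{0\le s\le1}\xi(s)\le y)$. Then $\int_0^1\log\Psi>-\infty$ whenever
$$\int_0^1\log f(c)\,dc>-\infty.\tag{L}$$

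The first condition makes costs forget their past. The second prevents low costs from being too fleeting. For every $F$ satisfying Assumption 1, both hold for the *redraw process*, which takes a fresh value from $F$ at rate one. They also hold for the increasing transform of a stationary Ornstein–Uhlenbeck process that has marginal $F$ (Appendix A.1).

**Revision.** Each institution revises at the times of an independent unit-rate Poisson clock. It then adopts if and only if
$$c_i(t)+\eta Z\le\frac bn\sum_{j\ne i}a_j,$$
where $a_j\in\{0,1\}$ are the current actions and $Z$ is a fresh standard logistic variable. This is the logit rule with noise $\eta$. Let $A(t)$ be the adoption share.

We consider sequences $(\eta_n,\rho_n)$. The process *selects* $A^*$ if, for every $\delta>0$,
$$\lim_{n\to\infty}\ \limsup_{t\to\infty}\ \max_{\mathbf a(0)}\ \Pr\big(|A(t)-A^*|>\delta\big)=0.$$
Put $\kappa_n=\max\{1,1/\rho_n\}$. We use two conditions on rates:
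$$\eta_n\to0,\qquad \eta_n\log\kappa_n=o(n);\tag{A}$$
$$\rho_n\to0,\qquad n^2\eta_n\to\infty.\tag{B}$$
Condition (A) rules out costs that are essentially frozen. Condition (B) makes drift slow and leaves enough noise for a first adopter to appear. For example, $\eta_n=1/n$ and $\rho_n=e^{-n}$ satisfy both.

## 3 Launch, collapse, and long-run selection

### 3.1 Two entropy barriers

Fix $b>b_f$. A network tends to grow where the current cost distribution lies above the line $c/b$, and to shrink where it lies below. The relevant distortions of $F$ are determined by three tangents to its graph. The tangent from the origin touches at $c_f$. The two tangents from $(b,1)$ touch at the solutions $\ell<u$ of
$$(b-c)f(c)=1-F(c).\tag{1}$$
Writing $\wedge$ for minimum and $\vee$ for maximum, define
$$w_\uparrow(c)=\frac1{b\,f(c\wedge\ell)},\qquad w_\downarrow(c)=\frac1{b\,f((c\vee c_f)\wedge u)}.$$
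For either arrow, set
$$dG=w\,dF,\qquad I(b)=\frac1b\int_0^b\log w(c)\,dc.\tag{2}$$

**Proposition 1 (Entropy barriers).** *Under Assumption 1, for $b>b_f$:*

1. *Equation (1) has exactly two solutions in $(0,b)$. They satisfy $\ell<c_m$ and $\ell<bA_-<c_f<u<bA_+$.*
2. *$G_\uparrow$ and $G_\downarrow$ are probability distributions whose relative entropies with respect to $F$ are $I_\uparrow$ and $I_\downarrow$. Moreover, $G_\uparrow(c)\ge c/b$ on $[0,bA_+]$ and $G_\downarrow(c)\le c/b$ on $[0,b]$.*
3. *$I_\downarrow$ is finite. If (L) holds, there is a unique $b_d\in(b_f,\infty)$ such that $I_\downarrow(b)-I_\uparrow(b)$ has the sign of $b-b_d$. If (L) fails, $I_\uparrow\equiv\infty$, and we set $b_d=\infty$.*
4. *As $b\downarrow b_f$,*
$$I_\downarrow(b)\sim\frac{A_f}{2(1-A_f)}\Big(\frac b{b_f}-1\Big)^2.$$

When finite, $b_d$ is therefore the unique solution above $b_f$ of the equal-area rule
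$$\int_0^b\log f(c\wedge\ell)\,dc=\int_0^b\log f\big((c\vee c_f)\wedge u\big)\,dc.\tag{3}$$

### 3.2 Waiting times

The launch time $T_\uparrow$ is the first time at which $A\ge A_+$, starting with no adopters. The collapse time $T_\downarrow$ is the first time at which $A\le\delta$, starting with full adoption, for any fixed $\delta\in(0,A_-)$.

**Theorem 1 (Launch and collapse).** *Suppose Assumptions 1 and 2 and condition (A) hold, and let $b>b_f$. For either arrow:*

1. *For every $r<I(b)$, $\Pr(T\le\kappa_ne^{rn})\to0$.*
2. *If (B) also holds, then $n^{-1}\log(\rho_nT)\to I(b)$ in probability. This includes the case $I_\uparrow=\infty$.*

One way to launch is to wait until the whole cost distribution resembles $G_\uparrow$. That looks wasteful. Very low costs are needed only while the network is small, and the early adopters could then return to more ordinary costs while others take the network further. Part 1 shows that such relays do not improve the exponent, however fast costs move. A launch must meet one requirement at each network size, and our bound on meeting them all is largest when the same institutions have low costs throughout. Slow drift attains that bound. This is why only $F$ appears in the answer.

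### 3.3 The selection threshold under drift

**Theorem 2 (Selection).** *Suppose Assumptions 1 and 2 and conditions (A) and (B) hold. The process selects $0$ if $b<b_d$ and selects $A_+(b)$ if $b>b_d$. If (L) fails, it selects $0$ for every $b$, and this conclusion does not require (B).*

Condition (A) identifies the right order of persistence.

**Proposition 2 (Nearly frozen costs).** *Suppose Assumptions 1 and 2 hold, $b\ne b_p$, $\eta_n\to0$, and $\liminf_n\eta_n\log(1/\rho_n)/n>b$. Then the process selects the maximizer of $\mathcal P(\cdot\,;b)$.*

The two criteria can disagree in either direction.

**Proposition 3 (No factor-of-two bound).** *Fix $q>0$ and let $F(c)=1-(1+c^k)^{-q}$ with $k>1$. Assumption 1 holds. As $k\to\infty$,*
$$b_f\to1,\qquad b_p\to2,\qquad b_d\to z,$$
*where $z>1$ solves $q(z\log z-z+1)=1$. Every $z\in(1,\infty)$ arises for some $q$. The log-logistic case $q=1$ gives $z=e$.*

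The potential compares average costs with benefits. The threshold $b_d$ compares the scarcity of cheap institutions with the scarcity of expensive ones. A heavy upper tail makes collapse easier, and a thin lower tail makes launch harder. The log-normal, Gamma, Weibull and log-logistic families satisfy (L). The inverse-gamma density, proportional to $c^{-q-1}e^{-1/c}$, satisfies Assumption 1 but violates (L).

The difference also matters away from limiting cases. For $F(c)=c^2/(1+c^2)$, put $s=\sqrt{b^2-3}$. Then $\ell=(b-s)/3$, $u=(b+s)/3$, and (3) reads
$$b\log\frac{f(\ell)}{f(u)}=2s-4\arctan\frac s2+\pi-3.$$
Numerically, $b_d\approx2.61$, compared with $b_f=2$ and $b_p\approx2.18$.

## 4 Debt corridors and corrective policy

In Dong and Wu, quality $b(x)$ is a continuous, single-peaked function of the debt stock $x$ that vanishes at both extremes. Drift leaves the feasibility corridor $\{x:b(x)\ge b_f\}$ unchanged. Under the conditions of Theorem 2, the interior of the coordination corridor becomes $\{x:b(x)>b_d\}$. It can be wider or narrower than with fixed costs. When (L) fails, it is empty for any amount of backing.

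Network surplus is $bA^2-\mathcal C(A)=\mathcal P(A;2b)$. The full matching transfer pays each adopter $bA$, and so replaces $b$ by $2b$. With fixed costs it selects the surplus maximizer (Dong and Wu, Proposition 2). By Theorem 2, under drift it selects the wrong equilibrium whenever $2b$ lies strictly between $b_p$ and $b_d$.

A different schedule cannot repair this without information about $F$. Suppose that an adopter receives $\tau(A')$, where $A'=n^{-1}\sum_{j\ne i}a_j$.

**Theorem 3 (No distribution-free correction).** *Fix $b>0$, let costs follow the redraw process, and suppose (A) and (B) hold. There is no continuous $\tau:[0,1]\to\mathbb R$ under which the process selects the surplus maximizer for every $F$ that satisfies Assumption 1 and has a unique surplus maximizer.*

Making the efficient share an equilibrium for every $F$ already forces $\tau(A)=bA$. With fixed costs, that schedule also ranks the equilibria correctly. With drift it need not, and no freedom remains to change the ranking.

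## 5 Conclusion

The long-run standing of a benchmark depends on whether its users' costs are permanent or only very persistent. In the second case, an entropy comparison replaces the potential comparison, and correcting the adoption externality no longer guarantees efficient selection.

The analysis assumes independent costs and myopic revision. It does not determine selection at $b=b_d$ or in the window of persistence between Theorem 2 and Proposition 2. When drift does not vanish and (L) holds, it gives only the lower bounds of Theorem 1.

## Appendix A: Proofs

We call the cost paths, clocks and shocks the *inputs*, and extend them to negative times. Given clocks and shocks, the action profile is nondecreasing in the initial profile and in $b$, and nonincreasing in costs. Distribution functions vanish on negative arguments. "With high probability" means with probability tending to one as $n\to\infty$.

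### A.1 Cost processes and entropy barriers

**The examples in Section 2.** Both processes are exponentially mixing in the stated sense. For $y<c_m$ we have $F(y)\ge(y/2)f(y/2)$, so (L) implies $\int_0^1\log F>-\infty$. For the redraw process, $\Psi\ge F/e$.

For the second example, write $\xi=F^{-1}(\Phi(X))$, with $\Phi$ the standard normal distribution function. Here $X_s=e^{-s}X_0+Y_s$ for $s\ge0$, and $Y$ is independent of $X_0$. Let $x=\Phi^{-1}(F(y))\le0$. The events $X_0\le e(x-1)$ and $\sup_{[0,1]}Y\le1$ together imply $\sup_{[0,1]}X\le x$. Hence $\log\Psi(y)\ge-C'(1+x^2)$ for a constant $C'$. Since $x^2/2\le-\log F(y)$, Assumption 2 follows.

**Proof of Proposition 1.** On $[0,b]$ let
$$E(c)=(b-c)f(c)-(1-F(c)),\qquad S(c)=\frac{1-c/b}{1-F(c)}.$$
Then $E'=(b-c)f'$, $E(0)<0$, $E(b)<0$, and $E(c_f)=b/b_f-1>0$. So $E$ has exactly two zeros, $\ell<c_m$ and $u>c_f$.

The derivative $S'$ has the sign of $E$. Thus $S$ falls from $1$ on $[0,\ell]$, rises on $[\ell,u]$, and falls on $[u,b]$. Also, $S>1$ exactly on $(bA_-,bA_+)$, with $S=1$ at the endpoints. This gives part 1. By (1),
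$$S(\ell)=\frac1{bf(\ell)}<1<\frac1{bf(u)}=S(u)=\max S.\tag{4}$$

The measure $G_\uparrow$ has density $1/b$ on $[0,\ell]$. Its mass above any $c\ge\ell$ is $S(\ell)(1-F(c))$. This equals $1-\ell/b$ at $c=\ell$ and is at most $1-c/b$ up to $bA_+$.

On $[0,c_f]$ we have $G_\downarrow(c)=b_fF(c)/b\le c/b$, with equality at $c_f$. The density of $G_\downarrow$ is $1/b$ on $[c_f,u]$. Its mass above any $c\in[u,b]$ is $S(u)(1-F(c))\ge1-c/b$, with equality at $u$.

In each case $G$ has total mass one, and $w$ has the same law under $G$ as under the uniform distribution on $[0,b]$. So $\int\log w\,dG=I$, which proves part 2.

By (2), $I_\downarrow$ is finite, and $I_\uparrow$ is finite exactly under (L). The roots $\ell,u$ are continuously differentiable in $b$ because $E'\ne0$ there. By (4),
$$bI_\uparrow=-\int_0^\ell\log(bf(c))\,dc+(b-\ell)\log S(\ell),$$
$$bI_\downarrow=-\int_0^u\log(bf(c\vee c_f))\,dc+(b-u)\log S(u).$$
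The partial derivatives in $\ell$ and $u$ vanish, by (4) and $S'(\ell)=S'(u)=0$. Differentiating in $b$, with (L) assumed for the first identity, gives
$$(bI_\uparrow)'=\log S(\ell)<0,\qquad(bI_\downarrow)'=\log S(u)>0,\qquad(bI_\downarrow)''=\frac u{b(b-u)}.\tag{5}$$

As $b\downarrow b_f$ we have $u\to c_f$, so $bI_\downarrow$ and its derivative tend to zero. Hence $bI_\downarrow$ increases convexly from $0$ to $\infty$. Under (L), $bI_\uparrow$ is decreasing, and it is positive because $G_\uparrow\ne F$. This proves part 3. The last expression in (5) tends to $A_f/(b_f(1-A_f))$, which gives part 4. ∎

### A.2 Three preliminary estimates

**Lemma 1 (Requirements at different dates).** *Let $(X_{i1},\dots,X_{iK})$, $i\le n$, be i.i.d. vectors whose coordinates all have the law of $X$. Let $B_1,\dots,B_K$ be Borel sets ordered by inclusion, and let $\lambda_j\ge0$. Then*
$$\Pr\big(\#\{i:X_{ij}\in B_j\}\ge np_j\text{ for all }j\big)\le\exp\Big\{-n\Big[\sum_j\lambda_jp_j-\log\mathbb E\,e^{\sum_j\lambda_j\mathbf 1\{X\in B_j\}}\Big]\Big\}.$$

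*Proof.* Expand
$$e^{\sum_j\lambda_j\mathbf 1\{X_{ij}\in B_j\}}=\prod_j\big(1+(e^{\lambda_j}-1)\mathbf 1\{X_{ij}\in B_j\}\big).$$
All coefficients are nonnegative. The expected product of the indicators in a nonempty index set $J$ is at most $\min_{j\in J}\Pr(X\in B_j)$. Because the sets are nested, this is its value when every coordinate equals $X$. Independence across $i$ and Markov's inequality complete the proof. ∎

**Lemma 2 (Repeated trials).** *Suppose an event determined by the inputs on an interval of fixed length has probability at least $p$. For large $n$, the probability that none of $J$ translates spaced $n^2\kappa_n$ apart occurs is at most $(1-p)^J+JnCe^{-n^2/(2C)}$.*

*Proof.* Clocks and shocks on disjoint intervals are independent. In the time scale of $\xi$, the intervals are at least $n^2/2$ apart. Total variation is subadditive over the $n$ independent institutions. So factoring off one trial at a time costs at most $nCe^{-n^2/(2C)}$ per trial. ∎

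Let $\sigma_i(t)$ be the last revision time of $i$ up to $t$, and let $Z_i(t)$ be the shock drawn then. Define the reviewed and effective costs
$$\hat c_i(t)=c_i(\sigma_i(t)),\qquad e_i(t)=\hat c_i(t)+\eta_nZ_i(t).$$
Clocks are independent of costs. Hence the processes $\hat c_i$ are i.i.d. and stationary with marginal $F$, at any speed of drift.

Fix an integer $m$, a tolerance $\varepsilon>0$, and a lag $h$ with $e^{-h}<\varepsilon/2$. Put $D=(m+1)h$. For a continuous distribution $G$, call $[t,t+D]$ a *$G$-period* if
$$\Big|\frac1n\#\{i:\sigma_i(s)>s-h,\ e_i(s)\le y\}-G(y)\Big|\le\varepsilon\quad\text{for all }y\in\mathbb R,\ s\in[t+h,t+D].$$
This event depends only on the inputs in $[t,t+D]$.

**Lemma 3 (Probability of a period).** *Let $\eta_n\to0$. A given interval of length $D$ is an $F$-period with high probability. If also $\rho_n\to0$ and $G$ has finite relative entropy $H$ with respect to $F$, it is a $G$-period with probability at least $e^{-n(H+o(1))}$.*

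*Proof.* Take $t=0$, let $w=dG/dF$, and let $\mathbb Q$ have density $\prod_iw(\xi_i(0))$. Under $\mathbb Q$, institutions remain i.i.d., and clocks and shocks keep their law. For each $s\in[h,D]$, uniformly in $y$,
$$\mathbb Q\big(\sigma_i(s)>s-h,\ e_i(s)\le y\big)\to(1-e^{-h})G(y).$$
For $G=F$, this follows from stationarity and $\eta_n\to0$. Otherwise it follows from $\xi_i(0)\sim G$, right-continuity, and $\rho_n,\eta_n\to0$. The Dvoretzky–Kiefer–Wolfowitz inequality gives the same limit for the empirical shares on a finite grid of dates with mesh at most $\varepsilon/20$.

Between adjacent grid dates, an institution's indicator changes only if it revises in that gap or in the gap shifted back by $h$. With high probability, at most a share $\varepsilon/5$ does so for each gap. The interval is therefore a $G$-period with $\mathbb Q$-probability tending to one. Finally, $n^{-1}\sum_i\log w(\xi_i(0))\to H$ in $\mathbb Q$-probability, and undoing the change of measure gives the bound. ∎

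At any date $s\in[t+h,t+D]$ of a $G$-period, all but a share $\varepsilon$ of institutions have revised in $(s-h,s]$. Excluding one's own action changes the benefit by at most $b/n$. So, for large $n$,
$$\alpha\le A\le\alpha'\text{ on }[s-h,s)\quad\Longrightarrow\quad G(b\alpha)-2\varepsilon\le A(s)\le G(b\alpha')+2\varepsilon.\tag{6}$$
Bounds that hold throughout the period can be iterated $m$ times. The resulting bounds hold on its last $h$ units of time.

Fix $b>b_f$ and $\gamma\in(0,A_+-u/b)$. Call the state *low* at $s$ if $A(s)\le\gamma$. Call it *high* at $s$ if at most $\gamma n$ nonadopters have $e_i(s)\le u$.

Iterates of $\alpha\mapsto F(b\alpha)$ converge to $0$ from $\ell/b$, and to $A_+$ from both $c_f/b$ and $1$. Taking $m$ large and then $\varepsilon\le\gamma$ small in (6) gives two properties for large $n$.

**(R1)** If $A\le\ell/b$ throughout an $F$-period, the state is low at its end.

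**(R2)** If $A\ge c_f/b$ throughout an $F$-period, then $|A-A_+|\le\gamma$ on its last $h$ units of time. Everyone revising then faces a benefit above $u$, so the state is high at its end.

### A.3 Persistence

**Lemma 4.** *Assume (A), let $r>0$, and put $N=\kappa_ne^{rn}$. For all sufficiently small $\gamma$, each statement below holds with high probability, simultaneously for all initial profiles.*

1. *If $r<I_\uparrow$: whenever the state is low at some $s_0\in[0,N]$, $A<\ell/b$ on $[s_0,N]$.*
2. *If $r<I_\downarrow$: whenever the state is high at some $s_0\in[0,N]$, $A>c_f/b$ on $[s_0,N]$.*

*Proof. Step 1: test functions.* For the relevant arrow, let $g^*=\log(w/\min w)\ge0$. Since $\int w\,dF=1$,
$$\frac1b\int_0^bg^*-\log\int e^{g^*}dF=I.$$
By single-peakedness, $g^*_\uparrow$ is nonincreasing and vanishes above $\ell$. Likewise, $g^*_\downarrow$ is nondecreasing, vanishes below $c_f$, and is constant above $u$. Monotone approximation from below, which also works when $I=\infty$, gives $g=\sum_{j\le K}\lambda_j\mathbf 1_{B_j}\le g^*$ with $\lambda_j\ge0$ and
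$$\sum_j\lambda_jp_j-\log\int e^g\,dF>r.\tag{7}$$
In case 1, $B_j=(-\infty,y_j]$ with $y_j\in(0,\ell)$, and $p_j=y_j/b$. In case 2, $B_j=(y_j,\infty)$ with $y_j\in(c_f,u)$, and $p_j=1-y_j/b$. Let $B_j^\gamma$ be the half-line $B_j$ enlarged by $2\gamma$.

*Step 2: cells.* Divide time into cells of length $\kappa_n/n$. Let $X_{ik}$ be the infimum of $\hat c_i$ over cell $k$ in case 1, and its supremum in case 2. Its law does not depend on $k$, and we claim that it converges weakly to $F$.

If $\rho_n\ge n^{-1/2}$, a cell has length at most $n^{-1/2}$, so with high probability $i$ does not revise in it. Otherwise, with high probability the last revision before the cell occurred at most $n^{1/4}$ earlier. Then $\hat c_i$ takes its values in the cell from $\xi_i$ on a deterministic interval of length at most $n^{-1/4}+n^{-1}$. Stationarity and right-continuity prove the claim.

*Step 3: three likely events.* Let $W=3n^4\kappa_n$. For small $\gamma$, the following events hold with high probability.

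(a) *At each time in $[0,N]$, at most $\gamma n$ institutions have $|\eta_nZ_i|>\gamma$.* Condition on the clocks and take a union bound over time zero and the revision times. The failure probability is at most $(1+nN)\,2^n(2e^{-\gamma/\eta_n})^{\gamma n}$, which vanishes by (A).

(b) *Every open subinterval of $[0,N]$ of length $W$ contains an $F$-period.* By Lemmas 2 and 3, a block of length $n^4\kappa_n$ contains none with probability at most $2^{-n^2}+n^3Ce^{-n^2/(2C)}$. There are at most $e^{rn}$ consecutive blocks in $[0,N]$, and each such subinterval contains one of them.

(c) *There are no cells $k_1,\dots,k_K$, all meeting one subinterval of $[0,N]$ of length at most $W$, such that*
$$\#\{i:X_{ik_j}\in B_j^\gamma\}\ge n(p_j-2\gamma)\quad\text{for all }j.\tag{8}$$
The number of such tuples is at most $e^{rn}$ times a polynomial in $n$. Apply Lemma 1 to each tuple. By Step 2 and continuity of $F$, the bracketed exponent tends to the left side of (7) as $n\to\infty$ and then $\gamma\to0$. The union bound therefore vanishes.

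*Step 4: a crossing implies (8).* Assume (a)–(c). Suppose the conclusion first fails at $t^*\in[s_0,N]$. If $t^*-s_0\le W$, put $s=s_0$. Otherwise, let $s$ be the end of an $F$-period in $(t^*-W,t^*)$. By (R1) or (R2), the state at $s$ is low in case 1 and high in case 2.

In case 1, let $t_j\in[s,t^*]$ be the first time from $s$ on with $A\ge y_j/b$. At most $\gamma n$ of the adopters at $t_j$ have not revised since $s$. Each of the others adopted at a benefit below $y_j$, and so has $e_i(t_j)\le y_j$.

In case 2, let $t_j\in[s,t^*]$ be the first time from $s$ on with $A\le y_j/b$. Among nonadopters at $t_j$ who have not revised since $s$, all but $\gamma n$ have $e_i(t_j)>u>y_j$. Each nonadopter who has revised declined a benefit above $y_j-b/n$, and so has $e_i(t_j)>y_j-b/n$.

In both cases, (a) shows that for large $n$ at least $n(p_j-2\gamma)$ institutions have $\hat c_i(t_j)\in B_j^\gamma$. The cells containing $t_1,\dots,t_K$ then satisfy (8), contradicting (c). ∎

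### A.4 Transitions

**Lemma 5.** *Assume (A) and (B), fix $\gamma\in(0,A_+-u/b)$, and put $N=\kappa_ne^{rn}$. Each statement below holds with high probability, simultaneously for all initial profiles.*

1. *If $r>I_\downarrow$, the state is low at some time in $[0,N/2]$.*
2. *If $r>I_\uparrow$, the state is high, with $A\ge A_+$, at some time in $[0,N/2]$.*

*Proof.* It suffices to find an input event on an interval of fixed length that forces the outcome and has probability at least $e^{-r'n}$ for some $r'<r$. Lemma 2 with $J=\lfloor e^{rn}/(2n^2)\rfloor$ then applies.

*Collapse.* Let $G=(1-\theta)G_\downarrow+\theta F(\,\cdot\mid c>b)$. By convexity, its relative entropy is below $r$ for small $\theta>0$. Proposition 1 gives $G(b\alpha)\le(1-\theta)\alpha$ on $[0,1]$. Iterate (6) from $\alpha'=1$. For $m$ large and $\varepsilon$ small, every $G$-period ends in a low state. Lemma 3 supplies the probability bound.

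*Launch.* Here $I_\uparrow<\infty$, so (L) holds. Take $M=\lfloor\theta n\rfloor$ institutions as seeds. Give seed $1$ the time slot $(0,1/(2M)]$. For $2\le k\le M$, let $d_k$ be the largest power of two strictly below $k$, and give seed $k$ the slot $(d_k/(2M),d_k/M]$. Require the following of each seed $k$:

- Its cost is at most $bk/(2n)$ throughout $[0,1+D]$.
- It revises exactly once in $(0,1]$, within its slot.
- At that revision $\eta_nZ\le0$, and for $k=1$, $\eta_nZ\le-b/(2n)$.
- At all its revisions in $(1,1+D]$, $\eta_nZ\le b\theta/4$.

Seed $1$ then adopts. Seeds $1,\dots,d_k$ move before seed $k$, and $d_k\ge k/2$. By induction, all seeds have adopted by time $1$. They remain adopters until $1+D$, because for large $n$ their effective costs are at most $3b\theta/4<b(M-1)/n$.

For large $n$, the requirements on seed $k$ have probability at least $\Psi(bk/(2n))\,k/(16eM)$. Seed $1$ needs an additional factor $e^{-b/(2n\eta_n)}$, which is $e^{-o(n)}$ by (B). Since $\Psi$ is nondecreasing and $M!\ge(M/e)^M$, the joint log probability is at least
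$$n\int_0^\theta\log\Psi(bv/2)\,dv-n\theta\log(16e^2)-o(n).$$
By Assumption 2, this is $-n(\omega(\theta)+o(1))$, where $\omega(\theta)\to0$ as $\theta\to0$.

Require also that $[1,1+D]$ be a $G_\uparrow$-period for the remaining institutions, with shares computed among them. For $\alpha\in[0,A_+]$ and large $n$, the argument for (6) and the bound $G_\uparrow(b\alpha)\ge\alpha$ show that $A\ge\alpha$ on $[s-h,s)$ implies
$$A(s)\ge\theta+(1-\theta)\alpha-2\varepsilon\ge\alpha+\theta(1-A_+)-2\varepsilon.$$
Choose $\varepsilon\le\min\{\gamma,\theta(1-A_+)/4\}$ and $m\ge2/(\theta(1-A_+))$. Iterating from $\alpha=0$ gives $A\ge A_+$ on the last $h$ units of time. As in (R2), the final state is high.

By independence and Lemma 3, the whole event has probability at least $e^{-n(I_\uparrow+\omega(\theta)+o(1))}$. Taking $\theta$ small completes the proof. ∎

### A.5 Waiting times and selection

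**Proof of Theorem 1.** The empty profile is low and the full profile is high. Since $A_+>\ell/b$ and $\delta<c_f/b$, Lemma 4 gives part 1. Lemma 5 with $\gamma\le\delta$ gives the matching upper bound whenever $I$ is finite. Under (B), $\kappa_n=1/\rho_n$ for large $n$. ∎

**Proof of Theorem 2.** The likely events in Lemmas 3–5 depend only on the stationary inputs, and their consequences hold for all initial profiles. It therefore suffices to prove concentration at one time $N$. For any $t\ge N$, the same argument applies on $[t-N,t]$.

If $b>b_d$, choose $I_\uparrow<r<I_\downarrow$ and $N=\kappa_ne^{rn}$. With high probability, the state is high at some time by $N/2$ (Lemma 5), and $A>c_f/b$ from then until $N$ (Lemma 4). With high probability, $[N-D,N]$ is also an $F$-period. Then (R2) gives $|A(N)-A_+|\le\gamma$, and $\gamma$ can be arbitrarily small.

If $b_f<b<b_d$, choose $I_\downarrow<r<I_\uparrow$ and argue in the same way with low states and (R1). The case $b\le b_f$ follows by monotonicity in $b$.

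Finally, suppose (L) fails and only (A) is imposed. Consider the event that every institution revises in $(0,1]$ and has $e_i(1)>b$. It forces $A(1)=0$ and has probability at least $[(1-e^{-1})(1-F(b))/2]^n$. With Lemma 2, it replaces Lemma 5 for a sufficiently large finite $r$. Since $I_\uparrow=\infty$, the rest of the argument is unchanged. ∎

**Proof of Proposition 2.** Consider a window of length $1/(n\rho_n)$ ending at $t$. By monotonicity, $A(t)$ lies between the shares in two fixed-cost chains. They use each institution's supremum and infimum cost over the window, respectively. By stationarity and right-continuity, both empirical cost distributions converge to $F$ in probability.

Condition on the costs and consider either chain. From any profile, it is at the empty profile one unit of time later with probability at least
$$p_n=\Big(\frac{1-e^{-1}}{1+e^{b/\eta_n}}\Big)^n.$$
The hypothesis gives $p_n/(n\rho_n)\to\infty$. By Doeblin's coupling, the law at the end of the window is within $o(1)$ of the invariant law. By detailed balance, that law is proportional to $e^{V/\eta_n}$, where $V(\mathbf a)=(b/n)\sum_{i<j}a_ia_j-\sum_ic_ia_i$.

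Let $Q_n$ be the empirical quantile function. The largest value of $V/n$ with $k$ adopters is
$$\frac{bk(k-1)}{2n^2}-\int_0^{k/n}Q_n.$$
This approaches $\mathcal P(k/n;b)$ in probability, uniformly for $k/n\le F(b+1)$. With high probability it decreases beyond that range. So for each $\delta>0$ there is $\zeta>0$ such that, with high probability, every profile whose share is more than $\delta$ from the maximizer of $\mathcal P$ has $V\le\max V-\zeta n$. These profiles have invariant probability at most $2^ne^{-\zeta n/\eta_n}\to0$. Both bounding chains thus concentrate on the same share. ∎

**Proof of Proposition 3.** The density is $f(c)=qkc^{k-1}(1+c^k)^{-q-1}$. The elasticity $cf'/f$ is strictly decreasing and vanishes where $c^k=(k-1)/(qk+1)$. So Assumption 1 holds and $c_m\to1$.

For every $c>1$ we have $c_m<c_f<b_f\le c/F(c)\to c$. Hence $b_f\to1$ and $A_f=c_f/b_f\to1$. Also $2\mathcal C(A_f)\le b_p<2b_f$, and $F^{-1}\to1$ on $(0,1)$. Fatou's lemma gives $b_p\to2$.

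Fix $b>1$. By (1) and (4), $1/b<f(\ell)\le1/(b-\ell)$, so $\log f(\ell)$ stays bounded as $k\to\infty$. We can write
$$bI_\uparrow=\int_0^{c_m}\Big(\log\frac{f(\ell)}{f(c)}\Big)_+dc-b\log(bf(\ell)).$$
On $(0,1)$, $-k^{-1}\log f(c)\to-\log c$. On $(0,2)$, its absolute value is bounded by a constant times $1+|\log c|$. Dominated convergence gives $bI_\uparrow/k\to1$.

By (4) and (5),
$$bI_\downarrow(b)=\int_{b_f}^b\ \max_{0\le c<s}\ \log\frac{1-c/s}{1-F(c)}\ ds.$$
The integrand lies between $0$ and $q\log(1+s^k)$. For $s>1$, evaluating at a fixed $c\in(1,s)$ and then letting $c\uparrow s$ shows that the integrand divided by $k$ tends to $q\log s$. Hence $bI_\downarrow/k\to q(b\log b-b+1)$.

This limit increases strictly from $0$ to $\infty$ on $(1,\infty)$. The sign property in Proposition 1 gives $b_d\to z$. ∎

### A.6 Corrective transfers

**Proof of Theorem 3.** Suppose such a schedule exists, and put $B(A)=bA+\tau(A)$. Let $L(g)=(1+e^{-g/\eta_n})^{-1}$. Unit-rate revision gives
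$$\mathbb EA(t)=e^{-t}A(0)+\int_0^te^{-(t-s)}\,\frac1n\sum_i\mathbb E\,L\Big(B\big(A(s)-a_i(s)/n\big)-c_i(s)\Big)\,ds.$$
Suppose the process selects $A^*$. Let $t\to\infty$ and then $n\to\infty$. Since $B$ and $F$ are continuous and $c_i(s)\sim F$, we obtain $A^*=F(B(A^*))$.

If $2b>b_p$, the unique surplus maximizer is $A^*=A_+(2b)$, which also satisfies $A^*=F(2bA^*)$. Strict monotonicity of $F$ on $[0,\infty)$ then gives $\tau(A^*)=bA^*$.

Every $A^*\in(0,1)$ arises in this way. Take $F(c)=1-(1+c^2)^{-q}$. Then $b_f\le1/F(1)=1/(1-2^{-q})$, and
$$A_p\le F(2b_f)\le q\log(1+4b_f^2)\to0\quad\text{as }q\downarrow0.$$
Choose $q$ with $A_p<A^*$. The branch $A_+$ is continuous and tends to one as quality grows, so $A^*=A_+(b')$ for some $b'>b_p$. Multiplying all costs by $2b/b'$ makes $A^*$ the unique surplus maximizer at quality $b$.

By continuity, $\tau(A)=bA$ on $[0,1]$. The process is therefore the unsubsidized one at quality $2b$. Proposition 3 supplies a distribution with $b_p<b_d$. Both thresholds scale with costs, so we may rescale it to obtain $b_p<2b<b_d$. The unique surplus maximizer is then $A_+(2b)>0$, while Theorem 2 selects zero. This is a contradiction. ∎

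## References

Bianchi, A., Bovier, A., and Ioffe, D. (2009). Sharp asymptotics for metastability in the random field Curie–Weiss model. *Electronic Journal of Probability* 14.

Blume, L. E. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior* 5.

Blume, L. E. (2003). How noise matters. *Games and Economic Behavior* 44.

Dong, F., and Wu, F. (2026). Building a sovereign benchmark: The limits of private coordination. arXiv:2610.19516.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67.

Ely, J. C., and Sandholm, W. H. (2005). Evolution in Bayesian games I: Theory. *Games and Economic Behavior* 53.

Fontanari, J. F. (2026). Large deviations and critical scaling in the finite-population Granovetter threshold model. arXiv:2611.28811.

Granovetter, M. (1978). Threshold models of collective behavior. *American Journal of Sociology* 83.

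Lorentz, G. G. (1953). An inequality for rearrangements. *American Mathematical Monthly* 60.

Myatt, D. P., and Wallace, C. (2004). Adaptive play by idiosyncratic agents. *Games and Economic Behavior* 48.

Sandholm, W. H. (2007). Pigouvian pricing and stochastic evolutionary implementation. *Journal of Economic Theory* 132.

Sandholm, W. H., and Staudigl, M. (2018). Sample path large deviations for stochastic evolutionary game dynamics. *Mathematics of Operations Research* 43.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8.

Zusai, D. (2018). Distributional stability and deterministic equilibrium selection under heterogeneous evolutionary dynamics. arXiv:1805.04895.
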